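# Tight Regret Bounds for Memoryless Policies under Persistent Misalignment in Goal-conditioned Block MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder that is perfectly aligned on its training environments will still misread some states in a new one. When the background is static, these errors repeat at every visit. If each state is misread with probability at most $\epsilon$, the theory of Han et al. (2021) bounds the loss in goal-reaching performance by $O(\epsilon H)$, where $H$ is the effective horizon. We determine how far memoryless policies can improve this bound. We assume finitely many states, a fixed number of actions, that one wrong action costs at most $\mu$ steps of reward, and that the error at a state depends on the readings of at most $k$ states. The minimax regret is then

$$\Theta\big(\min\{1,\ \epsilon H,\ \mu\epsilon^{1/(2k)}\}\big)\ \text{ in general,}\qquad \Theta\big(\min\{1,\ \epsilon H,\ \mu\epsilon^{1/(k+1)}\}\big)\ \text{ for deterministic transitions.}$$

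The constants depend only on the number of actions. The lower bounds hold even when the test distribution is known. At long horizons, the larger rate occurs for transitions arbitrarily close to deterministic.

## 1 Introduction

Reinforcement learning agents with visual input are usually deployed in scenes that differ from the ones they were trained in. Han et al. [1] study this problem for goal-reaching agents through Goal-conditioned Block MDPs (GBMDPs). Their policy consists of an encoder and a memoryless head. The encoder is trained towards *perfect alignment*: it should give each state one code, shared by all environments and by no other state.

Alignment is only approximate in an unseen environment, so the guarantee depends on what the remaining errors cost. The bounds of [1] all pass through their Lemma 1, which multiplies the per-step error by the horizon $H=1/(1-\gamma)$. With error rate $\epsilon$, this says nothing once $H\ge 1/\epsilon$. One might expect much more in tasks such as reaching, where a wrong move can be undone.

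The obstacle is persistence. With a static background, a state produces the same image at every visit. An agent that undoes a mistake returns to the image that caused it. Moreover, one distractor may corrupt several states together, and these states can form a trap.

In this work, we find the optimal bound when errors are persistent and have limited dependence across states. All results concern finite MDPs and memoryless heads. Our main contributions are:

1. We determine the minimax regret for tasks in which mistakes have bounded cost, up to factors depending only on the number of actions (Section 3.1). The $\epsilon H$ bound is optimal up to an explicit horizon, after which the regret stops growing.
2. We show that deterministic transitions admit a better exponent whenever errors can be dependent, that is, for $k\ge2$ (Section 3.2). Small transition entropy, as assumed in [1], does not give this exponent uniformly in the horizon (Section 4.2).
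3. We construct environments that force these rates on every head. In one of them, lowering the training regret beyond a certain point forces the test regret up (Section 4.1).

## 2 Problem Formulation

**The MDP.** All environments share a finite state space $\mathcal S$, a set of $A\ge2$ actions, transitions $p(s'|s,a)$, an initial distribution, a goal set $\mathcal G\subseteq\mathcal S$ and a discount $\gamma=1-1/H$. As in [1], performance is the discounted occupancy of the goal. The optimal values are

$$V_g(s)=\max_\pi\,(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=g\mid s_0=s),$$

$$Q_g(s,a)=(1-\gamma)\mathbf 1[s=g]+\gamma\sum_{s'}p(s'|s,a)V_g(s').$$

We fix an optimal action $a_g^*(s)$ at each state and write $\Delta_g(s,a)=V_g(s)-Q_g(s,a)$.

**Definition 1 (Recoverability [5, 6]).** The MDP is *$\mu$-recoverable* if $\Delta_g(s,a)\le\mu/H$ for all $s,a,g$.

For example, a deterministic MDP in which every action can be undone within $\mu-1$ steps is $\mu$-recoverable. Every MDP is $H$-recoverable.

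**The encoder.** Let $\Phi$ be perfectly aligned on the training environments, with distinct codes $z(s)$. A static test environment $e$ shows one observation $x^e(s)$ for each state. Its *reading* is the map $\sigma:\mathcal S\to\mathcal S$ that sends $s$ to the state whose code is nearest to $\Phi(x^e(s))$. We write $\chi_s=\mathbf 1[\sigma(s)\ne s]$ for the indicator that $s$ is misread. A distribution over test environments induces a law $\mathbb P$ of $\sigma$.

**Definition 2 ($(\epsilon,k)$-alignment).** The law $\mathbb P$ is *$(\epsilon,k)$-aligned* if there is an undirected graph on $\mathcal S$ whose closed neighborhoods $N(s)\ni s$ have at most $k$ states, and for every $s$,

$$\mathbb P\big(\chi_s=1\ \big|\ \sigma|_{\mathcal S\setminus N(s)}\big)\le\epsilon\quad\text{almost surely.}$$

This is a dependency graph in the style of the local lemma [20]. It need not be related to the transitions. Independent errors have $k=1$, and independent distractors that affect disjoint sets of at most $k$ states satisfy the definition with that $k$. Any law with $\mathbb E\chi_s\le\epsilon$ for all $s$ satisfies it with $k=|\mathcal S|$.

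**The policy.** A *head* $w(a|\hat s,g)$ acts in the test environment through the policy $w(a|\sigma(s),g)$, whose value we denote by $V_g^{w,\sigma}$. As in the theory of [1], the head is given the goal. Its regret is

$$\mathrm{Reg}(w,\mathbb P)=\mathbb E_{g\sim\mathcal G,\ s_0,\ \sigma\sim\mathbb P}\big[V_g(s_0)-V_g^{w,\sigma}(s_0)\big].$$

The *training regret* is the regret when $\sigma$ is the identity.

Every law of $\sigma$ arises from a GBMDP. Take the background to be $\sigma$ itself, the observation to be $(s,\sigma)$, and $\Phi(s,\sigma)=z(\sigma(s))$. This encoder outputs exact codes. Our lower bounds therefore cover the entire policy class $\{w(\Phi(x),g)\}$ of [1], including heads that do not round their input.

## 3 Method

In this section, we first state the minimax rates. We then describe the head that attains them. All proofs are in Appendix B.

### 3.1 Generalization Theory for Persistent Misalignment

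Define

$$\mathcal R_{\rm all}=\sup_{\rm MDP}\ \inf_w\ \sup_{\mathbb P}\ \mathrm{Reg}(w,\mathbb P).$$

The outer supremum is over finite $\mu$-recoverable MDPs with $A$ actions and horizon $H$. The inner one is over $(\epsilon,k)$-aligned laws. Define $\mathcal R_{\rm det}$ in the same way, using only deterministic transitions.

**Theorem 1.** *Let $A\ge2$, $k\ge1$, $0<\epsilon\le1/2$ and $H\ge64$, and let $\mu$ be an integer with $2\le\mu\le H$. There are universal constants $c,C>0$ such that*

$$c\min\{1,\epsilon H,\mu\epsilon^{1/(2k)}\}\ \le\ \mathcal R_{\rm all}\ \le\ \min\{1,\epsilon H,(A+1)\mu\epsilon^{1/(2k)}\},$$

$$c\min\{1,\epsilon H,\mu\epsilon^{1/(k+1)}\}\ \le\ \mathcal R_{\rm det}\ \le\ \min\{1,\epsilon H,CA^2\mu\epsilon^{1/(k+1)}\}.$$

*The lower bounds remain true if $\mathbb P$ is revealed before $w$ is chosen.*

Theorem 1 follows from Propositions 1–4 below, with $c=1/5000$.

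Thus the horizon can be removed from the bound of [1], at the price of taking a root of $\epsilon$. For fixed $A$, a small regret $\delta$ can be guaranteed at all horizons exactly when $\epsilon\le(\Theta(\delta/\mu))^{2k}$. For deterministic transitions the power is $k+1$.

Persistence is what causes the root. If the reading were drawn afresh at every step, following $a_g^*$ would have regret at most $\mu\epsilon$, by identity (1) in Appendix B.

### 3.2 Escaping Traps with a Randomized Head

The upper bounds use the $\xi$-greedy head

$$w_\xi(a|\hat s,g)=(1-\xi)\mathbf 1[a=a^*_g(\hat s)]+\xi/A .$$

It needs no test data and no knowledge of the dependency graph.

**Proposition 1.** *Let the MDP be $\mu$-recoverable and let $\mathbb P$ be $(\epsilon,k)$-aligned. Then $\mathrm{Reg}(w_0,\mathbb P)\le\epsilon H$, and for $0<\xi\le1$,*

$$\mathrm{Reg}(w_\xi,\mathbb P)\le\mu\big(\xi+\epsilon(A/\xi)^{2k-1}\big).$$

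*The choice $\xi=\min\{1,A\epsilon^{1/(2k)}\}$ gives regret at most $(A+1)\mu\epsilon^{1/(2k)}$.*

The proof compares the time spent at a state before and after changing the readings in its neighborhood. For $k=1$ this is Kalikow's classical argument [11], and we claim no novelty for that case. For $k\ge2$ the comparison loses the power $2k-1$. Section 4.2 shows that no head avoids this loss in general. Our main technical result is that deterministic transitions reduce the power to $k$.

**Proposition 2.** *Suppose in addition that the transitions are deterministic and $\mu\ge1$. For $\xi=\min\{1,61A^2\epsilon^{1/(k+1)}\}$,*

$$\mathrm{Reg}(w_\xi,\mathbb P)\le2000\,\mu\xi .$$

No reversibility or geometric structure is assumed. The key fact is that, away from the goal and from states of negligible value, every cycle of a deterministic MDP contains a definite proportion of wrong actions. Each wrong action requires either exploration or a misreading. We use this to control all interactions between traps through a convergent expansion over spanning forests.

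## 4 Hard Environments

Both lower bounds use a *comb* with one goal and two actions, $+$ and $-$. For $A>2$, duplicate an action.

The comb has $2n$ *teeth*, and tooth $i$ consists of states $x_{i,1},\dots,x_{i,k}$. The agent starts at $x_{1,1}$. The *right* action is $+$ on odd teeth and $-$ on even teeth, and the other action is *wrong*. There are two kinds of moves:

- A *down* move leads from $x_{i,j}$ to $x_{i,j-1}$ if $j\ge2$, and from $x_{i,1}$ to $x_{i+1,1}$.
- An *up* move leads from $x_{i,j}$ to $x_{i,\min\{j+1,k\}}$.

Teeth $2l-1$ and $2l$ are *partners*, and $i'$ denotes the partner of $i$.

The test law $\mathbb P^*$ makes each tooth *faulty* independently with probability $\epsilon$. Every state of a faulty tooth $i$ is read as $x_{i',1}$. All other states are read correctly. This law is $(\epsilon,k)$-aligned, with one clique for each tooth.

A head that reliably acts right at $x_{i',1}$ therefore reliably acts wrong throughout a faulty tooth $i$. The parameter ranges of Theorem 1 apply throughout this section.

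### 4.1 The Deterministic Comb

Let $n=\lceil H/2\rceil$, and let $g=x_{2n+1,1}$ be absorbing. The right action moves down in one step. The wrong action moves up along a private path, on whose interior states both actions have the same effect. This path takes $\mu-1$ steps if $j<k$ and $\mu$ steps if $j=k$. Each wrong action thus delays arrival by exactly $\mu$ steps.

**Proposition 3.** *The deterministic comb is $\mu$-recoverable, and every head satisfies*

$$\mathrm{Reg}(w,\mathbb P^*)\ge c\min\{1,\epsilon H,\mu\epsilon^{1/(k+1)}\}.$$

*If the training regret of $w$ is at most $\delta$, where $0<\delta\le1/200$, then also*

$$\mathrm{Reg}(w,\mathbb P^*)\ge c\min\Big\{1,\ \epsilon H,\ \mu\epsilon\Big(\frac{\mu}{200\,\delta}\Big)^k\Big\}.$$

In particular, on this comb every head that is optimal in training has test regret at least $c\min\{1,\epsilon H\}$. Improving on the bound of [1] requires giving up some training performance.

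### 4.2 The Sticky Comb

Let $h=1/H$ and $\kappa=\epsilon^{1/(2k)}$. Choose $\theta\in[64/H,1]$, and put $n=\lfloor\theta H/32\rfloor$ and $\theta_j=\theta\kappa^{j-1}$. Add an absorbing goal $g$ and an absorbing failure state. At $x_{i,j}$ with $i\le2n$:

- The right action jumps to $g$ with probability $h/\gamma$.
- The wrong action jumps to failure with probability $(\mu-1)h/\gamma$.
- If there is no jump, the agent moves with probability $\theta_j$ and otherwise stays. The move is down after a right action and up after a wrong one.

At the last state $x_{2n+1,1}$, both actions jump to $g$ with probability $h/\gamma$ and otherwise stay.

**Proposition 4.** *The sticky comb is $\mu$-recoverable, and every head satisfies*

$$\mathrm{Reg}(w,\mathbb P^*)\ge c\min\{1,\theta\epsilon H,\mu\epsilon^{1/(2k)}\}.$$

Theorem 1 uses $\theta=1$. For small $\theta$, each transition has at most three outcomes, one of which has probability at least $1-\theta-\mu/H$. Taking $\theta$ small and then $H$ large makes the transition entropy arbitrarily small while the regret stays above $c\min\{1,\mu\epsilon^{1/(2k)}\}$.

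The exponent has a simple explanation. Consider a head that explores at rate about $\kappa$. The top of a tooth is slower than its base by a factor $\kappa^{-(k-1)}$. This hardly matters in a correctly read tooth, whose top is reached with probability about $\kappa^{k-1}$. A faulty tooth drives the agent to the top, and escape takes about $\kappa^{-k}$ attempts. The two factors multiply to $\kappa^{-(2k-1)}$.

## 5 Related Work

**Generalization in Block MDPs:** Block MDPs [2] and their multi-environment versions [3, 1] separate the controlled state from its appearance. A visual shift can be viewed as a change in the policy induced on states [1, 21]. Zhang et al. [10] bound the effect of adversarial state perturbations, with a factor that grows with the horizon. Singh et al. [9] showed that randomization helps memoryless policies when states are confused. We quantify the best possible benefit for random, persistent confusions.

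**Compounding errors:** The horizon factor is familiar from imitation learning [4]. Recoverability removes it when the error is measured under the learner's own state distribution [5, 6]. Our hypothesis does not control that error directly, since a trapped agent spends most of its time on misread states. Foster et al. [7] obtain horizon-free bounds from distances between whole trajectory laws. In our setting these distances can be of order one once $\epsilon H\ge1$.

**Walks with permanent faults:** The closest model is navigation with permanently noisy advice. Fonio et al. [14] and Boczkowski et al. [13] analyze the $\xi$-greedy rule under the name probabilistic following, the latter on trees with independent faults. The underlying theory is that of random walks in random environments, including one-dimensional traps [12] and Kalikow's one-site comparison [11]. We treat dependent faults and general recoverable dynamics, and optimize over all heads. The two exponents coincide at $k=1$, so the separation does not appear with independent faults.

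**Proof techniques:** We use the matrix-tree formula for Green's functions [15, 16]. The comparison in Proposition 1 is an entrywise perturbation bound of the kind in [17]. The proof of Proposition 2 borrows ideas from cycle popping [18] and from the convergence criterion for polymer expansions [19].

## 6 Conclusion

We determined the cost of persistent misalignment for memoryless goal-conditioned policies in finite recoverable MDPs. The cost stops growing with the horizon, and its limiting exponent is set by the dependence between errors and by whether transitions are exactly deterministic.

The rates are tight in $\epsilon$, $k$, $\mu$ and $H$. They leave gaps of order $A$ and $A^2$ in the number of actions. The upper bounds assume an optimal training policy, an exactly specified goal, and known $\epsilon$ and $k$. The lower bounds do not apply to policies with memory.

## A Notation

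| Symbol | Description |
|---|---|
| $\sigma$, $\chi_u$ | Reading, and indicator that $u$ is misread |
| $N(u)$ | Closed neighborhood of $u$ in the dependency graph |
| $\xi$, $M=A/\xi$ | Exploration rate, and inverse of the smallest action probability |
| $G_\sigma(s,x)$ | Expected number of visits to $x$ from $s$ in a killed chain |
| $Z$, $Z(R,B)$ | Total weights of forests (Section B.1) |
| $D_\sigma(R,B)$, $\bar D(R,B)$ | The ratio $Z_\sigma(R,B)/Z_\sigma$, and its mean over $\sigma$ |

## B Proofs

The upper bounds are proved for each goal $g$ and start state $s$ separately. We drop the subscript $g$ and write $V^\sigma$ for the value of $w_\xi$ under the reading $\sigma$.

### B.1 Forests and Resampling

Let $U$ be finite. Let $P$ be a stochastic kernel from $U$ to $U\cup\{\partial\}$ with $P(u,\partial)>0$ for all $u$, where $\partial$ is a cemetery state. Let $G(s,x)$ be the expected number of visits to $x$ from $s$, counting time zero.

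For $R\subseteq U$, an *$R$-forest* is a map $F:U\setminus R\to U\cup\{\partial\}$ without cycles, where a self-loop counts as a cycle. Its weight is $\prod_uP(u,F(u))$. Its *path from $s$* is $s,F(s),F^2(s),\dots$, up to and including the first element of $R\cup\{\partial\}$.

Let $Z>0$ be the total weight of all $\emptyset$-forests. For $R\subseteq B\subseteq U$, let $Z(R,B)$ be the total weight of the $R$-forests whose path from $s$ meets $B$.

**Lemma 1 (Matrix-tree formula [15, 16]).** $G(s,x)=Z(\{x\},\{x\})/Z$.

In our applications, $P_\sigma(u,\cdot)$ is a mixture of fixed distributions with weights $w_\xi(a|\sigma(u))\in[1/M,1]$. Changing $\sigma(u)$ therefore changes only row $u$, and each entry of that row by a factor of at most $M$.

**Lemma 2.** *Let $\mathbb P$ be $(\epsilon,k)$-aligned. Suppose $X(\sigma)\ge0$ satisfies $X(\sigma)\le LX(\sigma')$ whenever $\sigma$ and $\sigma'$ agree outside $N(u)$. Then $\mathbb E[\chi_uX]\le\epsilon L\,\mathbb EX$.*

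*Proof.* Let $X^-(\sigma)$ be the minimum of $X$ over readings that agree with $\sigma$ outside $N(u)$. It depends only on the readings outside $N(u)$, and $X^-\le X\le LX^-$. Hence $\mathbb E[\chi_uX]\le L\,\mathbb E[\chi_uX^-]\le\epsilon L\,\mathbb EX^-\le\epsilon L\,\mathbb EX$. ∎

### B.2 Proof of Proposition 1

For $\xi=0$, couple the agent with an optimal trajectory that is independent of $\sigma$. The two agree at time $t$ unless one of the first $t$ optimal states is misread, which has probability at most $t\epsilon$. The regret is thus at most $(1-\gamma)\sum_t\gamma^tt\epsilon\le\epsilon H$. Up to a factor of two, this is Lemma 1 of [1].

For any policy $\pi$, the performance difference identity [8] states that

$$V(s)-V^\pi(s)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\Delta(s_t,a_t).\tag{1}$$

Recoverability gives

$$\sum_aw_\xi(a|\sigma(x))\,\Delta(x,a)\le\mu(1-\gamma)(\xi+\chi_x).\tag{2}$$

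Now let $\xi>0$. Take $U=\mathcal S$, with $P_\sigma(u,y)=\gamma\sum_aw_\xi(a|\sigma(u))p(y|u,a)$ and $P_\sigma(u,\partial)=1-\gamma$. Then $\sum_xG_\sigma(s,x)=H$.

Change the readings in $N(x)$. In Lemma 1, the denominator changes by a factor of at most $M^k$. The numerator does not involve row $x$, so it changes by a factor of at most $M^{k-1}$. Lemma 2 gives

$$\mathbb E[\chi_xG_\sigma(s,x)]\le\epsilon M^{2k-1}\,\mathbb EG_\sigma(s,x).$$

Summing over $x$ and using (1) and (2) bounds the regret by $\mu(\xi+\epsilon M^{2k-1})$.

If $A\epsilon^{1/(2k)}\le1$, substituting this value for $\xi$ gives the last claim. Otherwise the claim holds because (1) bounds every regret by $\mu$. ∎

### B.3 Proof of Proposition 2

Write $f(u,a)$ for the next state. We may assume $\xi=61A^2\epsilon^{1/(k+1)}<1$, since the claim is trivial otherwise. As $2e^3(A+1)\le61A$, we have

$$\epsilon\big(2e^3(A+1)M\big)^k\le\epsilon^{1/(k+1)}\le\xi.\tag{3}$$

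Put

$$m=\frac1{1000\,\xi},\qquad v_0=\frac\mu m,\qquad U=\{u:V(u)\ge v_0\}.$$

We must show that the regret from $s$ is at most $2v_0$. This is immediate for $s\notin U$, so let $s\in U$. Then $g\in U$ as well, because $V(g)\ge V(s)$.

Let $\tau$ be the first time $t\ge1$ at which $s_t=g$ or $s_t\notin U$. For $u,y\in U$, define

$$P_\sigma(u,y)=\gamma\sum_aw_\xi(a|\sigma(u))\,\mathbf 1[f(u,a)=y,\ y\ne g],$$

and send the remaining mass to $\partial$. Then $G_\sigma(s,x)$ is the expectation of $\sum_{t<\tau}\gamma^t\mathbf 1[s_t=x]$ given $\sigma$. Write $\bar G(x)=\mathbb EG_\sigma(s,x)$.

Our aim is to prove

$$\sum_{x\in U}\mathbb E[\chi_xG_\sigma(s,x)]\le\xi\sum_{x\in U}\bar G(x).\tag{4}$$

A *cycle* $C$ will mean a simple directed cycle of the transition graph inside $U\setminus\{g\}$. We write $C(u)$ for the successor of $u$ on it. Every cycle of positive $P_\sigma$-weight is of this form. Its *defects* are

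$$\mathrm{def}(C)=\{u\in C:\ C(u)\ne f(u,a^*(u))\}.$$

The next lemma is the only place where determinism is essential.

**Lemma 3.** *Every cycle satisfies $|C|\le m\,|\mathrm{def}(C)|$.*

*Proof.* At a non-defect, $V(u)=\gamma V(C(u))$. At a defect, recoverability and $V(C(u))\ge\mu/m$ give

$$V(u)\le\gamma V(C(u))+\mu(1-\gamma)\le\big(1+(m-1)(1-\gamma)\big)V(C(u)).$$

Multiply around the cycle and use $1+t\le e^t$. This yields $1\le\exp\big((1-\gamma)(m|\mathrm{def}(C)|-|C|)\big)$. ∎

For $R\subseteq B\subseteq U$, let $D_\sigma(R,B)=Z_\sigma(R,B)/Z_\sigma$ and $\bar D=\mathbb ED_\sigma$.

**Lemma 4.** *The following hold for every $\sigma$.*

*(a) $D_\sigma(R,B)\le D_\sigma(R\cup X,B\cup X)$ for all $X\subseteq U$.*

*(b) $D_\sigma(\emptyset,B)\le\sum_{v\in B}G_\sigma(s,v)$.*

*(c) If $N(u)\cap U\subseteq R$ and $\sigma'$ agrees with $\sigma$ outside $N(u)$, then $D_\sigma(R,B)\le M^kD_{\sigma'}(R,B)$.*

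*(d) For $x\in R$,*

$$D_\sigma(R,B)\le D_\sigma(R\setminus\{x\},B)+\sum_{C\ni x}\Big(\prod_{u\in\mathrm{def}(C)}P_\sigma(u,C(u))\Big)D_\sigma\big(R\cup\mathrm{def}(C),\,B\cup\mathrm{def}(C)\big).$$

*Proof.* (a) Delete the arrows leaving $X\setminus R$. The path from $s$ is unchanged or now ends in $X$. The possible deleted arrows at each vertex have total weight at most one.

(b) By a union bound and (a), $D_\sigma(\emptyset,B)\le\sum_{v\in B}D_\sigma(\{v\},\{v\})$. Apply Lemma 1.

(c) The numerator uses none of the changed rows, and the denominator uses at most $k$ of them.

(d) Add an arrow out of $x$ to an $R$-forest. The choices have total weight one. If no cycle appears, we obtain an $(R\setminus\{x\})$-forest whose path from $s$ extends the old path.

Otherwise exactly one cycle $C$ appears, and it contains $x$. Delete the arrows leaving $\mathrm{def}(C)\cup\{x\}$. The result is an $(R\cup\mathrm{def}(C))$-forest whose path from $s$ meets $B\cup\mathrm{def}(C)$. For fixed $C$ this operation is injective, and the deleted arrows have weight at most the displayed product. ∎

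**Averaging over readings.** At a defect $u$,

$$P_\sigma(u,C(u))\le\sum_{a:\,f(u,a)=C(u)}(\xi/A+\chi_u).$$

Expanding the product in Lemma 4(d) gives a sum over *marked cycles*. A marked cycle is a cycle $C$ together with two choices at each defect $u$: an action that leads to $C(u)$, and a mark, either *noise* or *fault*. Let $C_{\rm n}$ and $C_{\rm f}$ be the sets with these marks. The corresponding term is $(\xi/A)^{|C_{\rm n}|}\prod_{u\in C_{\rm f}}\chi_u$.

For each marked cycle, fix a subset $I\subseteq C_{\rm f}$ that is independent in the dependency graph and has *maximum cardinality*. Define

$$\Gamma=C_{\rm n}\cup\bigcup_{u\in I}(N(u)\cap U),\qquad \omega=(\xi/A)^{|C_{\rm n}|}(\epsilon M^k)^{|I|}.$$

Then $\mathrm{def}(C)\subseteq\Gamma$ and $|\Gamma|\le|C_{\rm n}|+k|I|$.

Use Lemma 4(a) to enlarge $\mathrm{def}(C)$ to $\Gamma$, and discard the indicators outside $I$. Then remove the remaining indicators one at a time with Lemma 2. Its hypothesis holds with $L=M^k$, by Lemma 4(c) and because $N(u)$ contains no other member of $I$. We obtain, for $x\in R$,

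$$\bar D(R,B)\le\bar D(R\setminus\{x\},B)+\sum_{\text{marked }C\ni x}\omega\,\bar D(R\cup\Gamma,B\cup\Gamma).\tag{5}$$

**Lemma 5.** *For all $x,v\in U$, the following sums over marked cycles satisfy*

$$\sum_{C\ni x}2^{|\Gamma|}\omega\le\frac18,\qquad \sum_{C:\ v\in\Gamma}|C|\,2^{|\Gamma|}\omega\le\frac18 .$$

*Proof.* Traverse a marked cycle from a given starting vertex. Call a fault a *leader* if it is not in the neighborhood of an earlier leader. The leaders form an independent set, so their number $i$ is at most $|I|$. Put $j=|C_{\rm n}|$ and $r=j+ki$.

There are at most $r$ defects. By Lemma 3, $|C|\le mr$, and in particular $r\ge1$. Since $\epsilon(2M)^k\le1$ by (3),

$$2^{|\Gamma|}\omega\le(2\xi/A)^j\big(\epsilon(2M)^k\big)^i.$$

Given its starting vertex, the marked cycle is determined by the following data:

- the positions of the noise marks along the cycle, and their actions;
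- the positions of the leaders;
- for each leader, a list of $k$ symbols recording, for each member of its neighborhood in a fixed order, its action if it is a fault and a blank otherwise.

To decode, walk from the starting vertex. Each fault is identified by its own list or by the list of an earlier leader. At unmarked vertices, follow $a^*$. Stop on returning to the start.

The number of ways to choose $l$ positions among at most $mr$ is at most $(mr)^l/l!\le m^le^r$. Hence the marked cycles through $x$ with given $(i,j)$ contribute at most

$$T_{ij}=e^{2r}(2m\xi)^j\Big(m\epsilon\big(2(A+1)M\big)^k\Big)^i$$

to the first sum.

For the second sum, $v\in\Gamma$ implies that $v$ is a noise mark or that some vertex of $N(v)$ is a fault. Start the traversal there. For given $(i,j)$, there are at most $\mathbf 1[j\ge1]+k\mathbf 1[i\ge1]\le r$ choices of this vertex and its mark. The first position is now known to be a noise mark or a leader, which saves one factor $m$ in the count. As $|C|\le mr$, the contribution is at most $r^2T_{ij}\le e^rT_{ij}$.

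Finally, by (3),

$$e^rT_{ij}\le(2e^3m\xi)^j(m\xi)^i\le20^{-i-j}.$$

Both sums are therefore at most $(20/19)^2-1<1/8$. ∎

**Lemma 6.** *Inequality (4) holds.*

*Proof.* Let $K(x,v)$ be the sum of $2^{|\Gamma|}\omega$ over marked cycles with $x\in C$ and $v\in\Gamma$. By Lemma 5, every column of $K$ sums to at most $1/8$. For $t>0$, define

$$\phi=\sum_{l\ge0}(4K)^l(\bar G+t\mathbf 1),\qquad \phi(B)=\sum_{v\in B}\phi(v).$$

Then $\phi>\bar G$, $K\phi\le\phi/4$, and $\phi(U)\le2\sum_{v\in U}(\bar G(v)+t)$.

We claim that

$$\bar D(R,B)\le2^{|R|}\phi(B)\quad\text{for all }R\subseteq B\subseteq U\text{ with }B\neq\emptyset.\tag{6}$$

Let $\Lambda$ be the largest ratio of the left side to the right side, attained at $(R,B)$. If $R=\emptyset$, Lemma 4(b) gives $\Lambda\le1$. Otherwise, apply (5) at some $x\in R$ and divide by $2^{|R|}$:

$$\Lambda\phi(B)\le\Lambda\Big[\frac{\phi(B)}2+\sum_{C\ni x}2^{|\Gamma|}\omega\big(\phi(B)+\phi(\Gamma)\big)\Big]\le\Lambda\Big[\frac58\phi(B)+(K\phi)(x)\Big]\le\frac78\Lambda\phi(B).$$

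The last step uses $x\in B$. Thus $\Lambda=0$ in this case, and (6) follows.

Write $N_x=N(x)\cap U$. By Lemmas 1 and 4(a), $G_\sigma(s,x)\le D_\sigma(N_x,N_x)$. Lemma 2, Lemma 4(c) and (6) then give

$$\mathbb E[\chi_xG_\sigma(s,x)]\le\epsilon(2M)^k\phi(N_x).$$

Each state belongs to at most $k$ of the sets $N_x$. Summing over $x$ and letting $t\downarrow0$ bounds the left side of (4) by $2k\epsilon(2M)^k\sum_x\bar G(x)$. By (3), $2k\epsilon(2M)^k\le\epsilon(4M)^k\le\xi$. ∎

**Completing the proof.** Telescoping the definition of $\Delta$ up to time $\tau$ gives, with $\gamma^\infty=0$,

$$V(s)=(1-\gamma)\mathbf 1[s=g]+\sum_{t<\tau}\gamma^t\Delta(s_t,a_t)+\gamma^\tau V(s_\tau).$$

Let $Y_s=\mathbb E\big[\gamma^\tau\mathbf 1[s_\tau=g]\mid\sigma\big]$ and $y_s=\mathbb EY_s$. By (2) and (4), the middle term has expectation at most

$$2\mu\xi(1-\gamma)\sum_x\bar G(x)=2\mu\xi(1-\mathbb E\gamma^\tau)\le v_0(1-\mathbb E\gamma^\tau).$$

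The last term has expectation at most $y_sV(g)+v_0(\mathbb E\gamma^\tau-y_s)$. Therefore, for every $s\in U$,

$$V(s)\le(1-\gamma)\mathbf 1[s=g]+v_0(1-y_s)+y_sV(g).\tag{7}$$

For $s=g$, the Markov property gives $V^\sigma(g)\ge1-\gamma+Y_gV^\sigma(g)$. By Jensen's inequality and (7),

$$\mathbb EV^\sigma(g)\ge\frac{1-\gamma}{1-y_g}\ge V(g)-v_0.$$

For $s\ne g$, we have $V^\sigma(s)\ge Y_sV^\sigma(g)\ge Y_sV(g)-\big(V(g)-V^\sigma(g)\big)$. Taking expectations and using (7) gives $\mathbb EV^\sigma(s)\ge V(s)-2v_0$. ∎

### B.4 Proof of Proposition 3

Both lower bounds use the following estimate for a single tooth.

**Lemma 7.** *Consider a walk on a tooth that chooses the right action with probability $u$ at every level. A wrong action stops the walk with probability $\beta>0$, and a right action stops it with probability $\alpha\ge0$. If not stopped at level $j$, the walk makes the corresponding move with probability $\theta_j>0$ and otherwise stays. Suppose $\rho\ge2$ and $u\le1/(1+\rho)$. Then, from level 1, the walk is stopped before leaving the tooth with probability at least*

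$$\tfrac13\min\{1,\ \beta\rho^k/\theta_k\}.$$

*Proof.* Let $q_j$ be the probability, from level $j$, of being stopped before moving below $j$. Set $q_{k+1}=\beta/\theta_k$ by convention.

An attempt from level $j$ moves down with probability $d_j\le u\theta_j$. Let $e_j$ be the probability that the attempt is stopped, either at once or after moving up and before returning. For $j<k$,

$$e_j\ge(1-u)\big(\beta+(1-\beta)\theta_jq_{j+1}\big)\ge(1-u)\theta_jq_{j+1}.$$

For $j=k$, we have $e_k\ge(1-u)\beta=(1-u)\theta_kq_{k+1}$. In all remaining cases the walk makes a new attempt from level $j$. Hence

$$\frac1{q_j}=1+\frac{d_j}{e_j}\le1+\frac1{\rho\,q_{j+1}}.$$

Iterating gives $1/q_1\le2+\theta_k/(\beta\rho^k)$, which implies the claim. ∎

In the deterministic comb, $V=\gamma^d$ at distance $d$ from the goal. Put $\beta=1-\gamma^\mu$, so that $\mu/(2H)\le\beta\le\mu/H$. Every gap is at most $\beta$, which proves recoverability.

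With $W$ wrong actions, the agent arrives at time $2n+\mu W$ and earns $\gamma^{2n}(1-\beta)^W$. If it never arrives, then $W=\infty$. Its expected value is thus $\gamma^{2n}$ times the survival probability of a walk that is stopped with probability $\beta$ at each wrong action.

Let $b_i$ be the probability that this walk is stopped in tooth $i$, given that it enters the tooth, averaged over the reading. The teeth are independent and are never re-entered. Also $\gamma^{2n}\ge\gamma^{2H}\ge1/16$. Consequently,

$$\mathrm{Reg}(w,\mathbb P^*)=\gamma^{2n}\Big(1-\prod_i(1-b_i)\Big)\ge\frac1{32}\min\Big\{1,\sum_ib_i\Big\}.\tag{8}$$

Let $u_i$ be the probability that the head, on input $x_{i,1}$, takes the wrong action of tooth $i$. If the partner $i'$ is faulty, the agent takes the right action of $i'$ with probability $u_i$ at each of its levels. Put $\kappa=\epsilon^{1/(k+1)}$ in this proof. There are two cases.

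- If $u_i\ge\kappa/3$, then $b_i\ge(1-\epsilon)u_i\beta\ge\kappa\beta/6$.
- If $u_i<\kappa/3$, apply Lemma 7 with $\rho=2/\kappa$, $\alpha=0$ and $\theta_j=1$. It gives $b_{i'}\ge\frac\epsilon3\min\{1,\beta\kappa^{-k}\}=\frac13\min\{\epsilon,\beta\kappa\}$.

Each of the $n\ge H/2$ pairs thus contributes at least $\frac16\min\{\epsilon,\beta\kappa\}$. So $\sum_ib_i\ge\frac1{24}\min\{\epsilon H,\mu\kappa\}$, and (8) proves the first claim.

For the second claim, (8) applied to the identity reading gives $\delta\ge\frac1{32}\min\{1,\beta\sum_iu_i\}$. Since $\delta<1/32$, we get $\sum_iu_i\le64\delta H/\mu\le128n\delta/\mu$. At least $n$ teeth therefore have $u_i\le128\delta/\mu$.

Let $\rho=\mu/(200\delta)\ge2$. These teeth satisfy $u_i\le2/(3\rho)\le1/(1+\rho)$. Applying Lemma 7 to their partners gives

$$\sum_ib_i\ge\frac{n\epsilon}3\min\{1,\beta\rho^k\}\ge\frac1{12}\min\{\epsilon H,\mu\epsilon\rho^k\}.$$

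Now apply (8). ∎

### B.5 Proof of Proposition 4

Here $\kappa=\epsilon^{1/(2k)}$. The Bellman equations are solved by $V=1$ at the goal, $V=0$ at failure, and $V=1/2$ elsewhere. Indeed, a right action has value $h+(1-2h)/2=1/2$, and a wrong action has value $(1-\mu h)/2$. Every gap is at most $\mu h/2$, which proves recoverability.

**An auxiliary walk.** For a policy $\pi$, let $\ell=1-2V^\pi$ on the nonabsorbing states. Then $\ell(x_{2n+1,1})=0$. In the Bellman equation for $\ell$ on a tooth, a right action contributes $(1-2h)\,\mathbb E\ell(x')$ and a wrong action contributes $\mu h+(1-\mu h)\,\mathbb E\ell(x')$. Here $x'$ is the next state given that there is no jump.

Thus $\ell$ is the probability of *losing* in the following walk. Each right action stops it with a win with probability $2h$. Each wrong action stops it with a loss with probability $\mu h$. Otherwise it moves or stays as in the comb. If $\mathcal L$ is the probability of losing, averaged over the reading, the regret equals $\mathcal L/2$.

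Let $\nu_i$ be the probability of entering tooth $i$. Let $b_i$ and $c_i$ be the conditional probabilities of losing and winning there. Entering a tooth is independent of its reading, and $\mathcal L=\sum_i\nu_ib_i$.

**The head cannot avoid the later teeth by lingering.** In a visit to tooth $i$, let $r_j$ and $m_j$ be the expected numbers of right and wrong actions at level $j$. Then $b_i=\mu h\sum_jm_j$ and $c_i=2h\sum_jr_j$.

The walk leaves the tooth at most once. It also moves down from level $j+1$ no more often than it moves up from level $j$. Hence

$$(1-2h)\theta r_1\le1,\qquad(1-2h)\theta_{j+1}r_{j+1}\le\theta_jm_j\quad(j<k).$$

Since $1-2h\ge1/2$, it follows that $c_i\le4h/\theta+4b_i/(\mu\kappa)$. The total probability of stopping on the teeth is therefore at most

$$\mathcal L+\frac{8nh}\theta+\frac{4\mathcal L}{\mu\kappa}\le\frac14+\mathcal L\Big(1+\frac4{\mu\kappa}\Big).$$

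If $\mathcal L\ge\frac1{20}\min\{1,\mu\kappa\}$, the proposition holds. Otherwise this probability is at most $1/2$, and so $\nu_i\ge1/2$ for every $i$.

**Each pair causes a loss.** Define $u_i$ as in Section B.4.

Suppose first that $u_i\ge\kappa/3$. Tooth $i$ is read correctly with probability at least $1/2$. In that case the walk loses before its first move with probability at least

$$\frac{u_i\mu h}{u_i\mu h+2h+\theta}\ge\frac13\min\Big\{1,\frac{u_i\mu h}\theta\Big\},$$

where we used $2h\le\theta$. Hence $b_i\ge\frac1{18}\min\{1,\kappa\mu h/\theta\}$.

Suppose instead that $u_i<\kappa/3$. Apply Lemma 7 to the faulty partner, with $\rho=2/\kappa$, $\beta=\mu h$ and $\alpha=2h$. A stop there is a loss with probability at least $1/2$, because $(1-u_i)\mu\ge2u_i$. Since $\epsilon\kappa^{-(2k-1)}=\kappa$,

$$b_{i'}\ge\frac\epsilon6\min\Big\{1,\frac{\mu h}{\theta\kappa^{2k-1}}\Big\}=\frac16\min\Big\{\epsilon,\frac{\kappa\mu h}\theta\Big\}.$$

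In both cases $b_i+b_{i'}\ge\frac1{18}\min\{\epsilon,\kappa\mu h/\theta\}$. There are $n\ge\theta H/64$ pairs, and every $\nu_i\ge1/2$. Therefore

$$\mathrm{Reg}(w,\mathbb P^*)=\frac{\mathcal L}2\ge\frac n{72}\min\Big\{\epsilon,\frac{\kappa\mu h}\theta\Big\}\ge\frac1{4608}\min\{\theta\epsilon H,\ \mu\kappa\}.\qquad∎$$
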